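# ASYMPTOTIC BEHAVIOR OF DELAY SYSTEMS WITH COEFFICIENTS ANALYTIC AT INFINITY: A PERRON TYPE THEOREM FOR THE SMALL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perron type theorem for delay equations assigns a Lyapunov exponent to every solution except the small ones, which decay faster than all exponentials. This paper classifies the decay of small solutions for linear systems with finitely many point delays whose coefficients are convergent power series in $\rho(t)^{-1/p}$, where $\rho(t)=t$ or $\rho(t)=e^t$. No invertibility, sign or commensurability condition is imposed. A small solution vanishes after a finite time, or has $\log|x_t|$ of exact order $-t\log\rho(t)$, or is asymptotic to a solution of an ordinary differential system obtained by elimination. Every small solution of that ordinary system arises in this way from exactly one solution germ of the delay system. For $\rho(t)=t$, all the exponents $\lim t^{-k}\log|x_t|$, $k\ge1$, therefore exist in $[-\infty,\infty)$. The list of decay rates extends, in the tail norm, to distributed and Volterra-type delays with exponential-polynomial kernels.

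**Keywords.** Time-delay systems, Perron type theorem, small solutions, higher-order Lyapunov exponents, limiting equations, asymptotic comparison.

## 1. Introduction

When the coefficients of a delay system converge, one expects the limiting equation to govern its solutions. Pituk [2] proved that each solution either has a strict Lyapunov exponent equal to the real part of a characteristic zero of the limiting equation, or is *small*, meaning that $e^{bt}x(t)\to0$ for every real $b$. De la Sen [1] pursued this comparison for point, distributed and Volterra-type delays, under exponentially or algebraically vanishing perturbations. He also considered the higher-order exponents
$$\mu_k(x)=\lim_{t\to\infty}t^{-k}\log|x_t| .$$
For $k>1$ these exponents carry information only about small solutions, which remain an unexamined alternative in both papers.

For autonomous systems, Henry [3] showed that small solutions vanish after a fixed time, and Verduyn Lunel [4] found the optimal time. This fails for variable coefficients. Dickman's function solves $t\dot x(t)=-x(t-1)$ and has $\log x(t)\sim-t\log t$ [5].

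The closest earlier work on variable coefficients concerns particular classes of equations. It includes the study of small solutions by Cooke and Verduyn Lunel [6], scalar equations with linear coefficients [7, 8], and scalar equations with exponential coefficients or of pantograph type [9–11]. The classical theory of asymptotically constant coefficients is in [12, 13]. Under feedback sign conditions, small solutions have been studied by counting zeros [14, 15]. I know of no earlier classification of their decay rates for general systems, even with rational coefficients and one delay.

This paper gives such a classification for point delays and coefficients that are convergent series in $t^{-1/p}$ or in $e^{-t/p}$. The first class contains all bounded rational and algebraic functions. The main finding is that the system has a *secondary limiting equation*, an ordinary differential system with variable coefficients. It governs all solutions that decay faster than a critical rate, and these form a finite-dimensional space of germs. The critical rate is $e^{-Ct\log t}$ for the first class and $e^{-Ct^2}$ for the second. For example,
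$$\ddot x(t)=x(t-1)+\frac1{2t}\,\dot x(t-1)$$
has, up to a constant factor, exactly one nonzero solution germ beyond the critical rate, and it satisfies $\mu_2=-1$.

The elimination step adapts row reduction for matrices of Ore polynomials [16]. The analytic step follows the idea of Wiman–Valiron theory [17], which examines an entire function near a point of maximum modulus. It also uses convexity of weighted norms, in the spirit of [18], and a penalized maximum as in Ekeland's variational principle. No theorem of [1] is used.

**Notation.** The symbol $|\cdot|$ denotes the maximum norm on $\mathbf C^n$ and the induced matrix norm, and $|x_t|=\max_{t-h\le s\le t}|x(s)|$. We write $\partial=d/dt$ and $(S^bx)(t)=x(t+b)$. Two functions have the same *germ* if they agree for large $t$. The letters $c,C$ denote positive constants that may change between occurrences. We fix a smooth function $\chi:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

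## 2. Problem statement and basic results

Consider the system
$$\dot x(t)=\sum_{i=0}^mA_i(t)x(t-h_i),\qquad 0=h_0<h_1<\dots<h_m=h,\quad m\ge1. \tag{2.1}$$
Two scales are treated together:
$$\textbf{(A)}\quad \rho(t)=t,\ \ \ell(t)=t;\qquad\qquad \textbf{(E)}\quad \rho(t)=e^t,\ \ \ell(t)=1 .$$
Other exponential rates reduce to (E) by rescaling time. Let $\mathcal K$ be the field of germs of series $\sum_{j\ge j_0}c_j\rho(t)^{-j/p}$ that converge for large $t$, where $c_j\in\mathbf C$, $j_0\in\mathbf Z$ and $p$ is a positive integer. It is closed under differentiation and real shifts.

**H.1.** In one of the two scales, all entries of the $A_i$ are bounded elements of $\mathcal K$.

**H.2.** A solution is a continuous function $x:[t_0-h,\infty)\to\mathbf C^n$ satisfying (2.1) for $t>t_0$. The initial time $t_0$ may depend on $x$, and the $A_i$ are continuous on $[t_0,\infty)$.

The limiting equation has the characteristic matrix
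$$\Delta(\lambda)=\lambda I-\sum_{i=0}^m A_i(\infty)e^{-\lambda h_i}.$$
Differentiation of (2.1) and Gronwall's inequality show that, for each $l$, a solution is eventually of class $C^l$, with
$$|x^{(l)}(t)|\le C_l\max_{[t-lh,t]}|x|,\qquad |x_s|\le e^{C(s-t)}|x_t|\quad(s\ge t) \tag{2.2}$$
for large $t$. In particular, derivatives of small solutions are small.

**Theorem 2.1.** *Assume H.1–H.2. There are positive constants $c,C,t_*$ and a finite, possibly empty, set $\Psi$, all depending only on the system, with the properties below. Each $\psi\in\Psi$ is a real polynomial in a root of $\rho(t)$, with $\psi'(t)\to+\infty$.*

*(i) Every solution satisfies exactly one of the following:*

- *(a) $\lim t^{-1}\log|x_t|$ exists and is the real part of a zero of $\det\Delta$;*
- *(b) $-Ct\log\rho(t)\le\log|x_t|\le-ct\log\rho(t)$ for all large $t$;*
- *(c) $\log|x_t|=-\psi(t-h)+O(\log\rho(t))$ for some $\psi\in\Psi$;*
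- *(d) $x(t)=0$ for $t\ge\max(t_0,t_*)+C$.*

*(ii) Every $\psi\in\Psi$ occurs in (c).*

*(iii) The germs of solutions of types (c) and (d) form a finite-dimensional vector space. It is isomorphic to the space of small solution germs of the secondary limiting equation (2.4) below.*

The proof is completed at the end of Section 3. We first construct the secondary equation.

Let $\mathcal D=\mathcal K[\partial]$. Let $\mathcal R$ be the ring of finite sums $\sum_b L_bS^b$, with $L_b\in\mathcal D$ and $b$ in the additive group generated by the delays. The ring $\mathcal D$ is a left and right principal ideal domain. Since the group is free abelian of finite rank, $\mathcal R$ is an iterated skew Laurent extension of $\mathcal D$. Hence it is a Noetherian domain and has a skew field of left and right fractions [19, Chapters 1–2].

Write (2.1) as $Px=0$, where $P=\partial I-\sum A_iS^{-h_i}$.

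**Proposition 2.2.** *The following properties hold.*

*(i) For each $l\ge0$ there are a nonzero $q\in\mathcal R$ and a matrix $G$ over $\mathcal R$ with $q\,\partial^lI=GP$.*

*(ii) There are $W\in GL_n(\mathcal R)$ and $\delta>0$ such that*
$$WP=P_0+P_+,\qquad P_+=\sum_{b\ge\delta}P_bS^b, \tag{2.3}$$
*where the finitely many $P_b$ are matrices over $\mathcal D$, and the rows of $P_0$ are left linearly independent over $\mathcal D$.*

*Proof.* If $a$ is a nonzero row over $\mathcal R$, the terms of highest order in $\partial$ show that $aP\ne0$. Thus $P$ is invertible over the skew field. A common left denominator of $\partial^lP^{-1}$ gives (i).

For (ii), define the valuation of a nonzero row to be the least shift occurring in it. Multiplication by a shift normalizes the valuation to zero. The coefficient of $S^0$ is then called the leading part.

Suppose that the rows $a_1,\dots,a_k$ are normalized and have independent leading parts, generating a left module $L\subset\mathcal D^n$. Normalize $a_{k+1}$, and let $a$ be its leading part. If $L+\mathcal Da$ has rank $k+1$, pass to the next row. Otherwise perform one of the following steps and normalize again.

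1. If $a\in L$, cancel it by subtracting a $\mathcal D$-combination of $a_1,\dots,a_k$ from $a_{k+1}$.
2. If $a\notin L$, the module $L+\mathcal Da$ is free of rank $k$, so the natural surjection from $\mathcal D^{k+1}$ onto it splits. A matrix in $GL_{k+1}(\mathcal D)$ therefore turns the first $k$ leading parts into a basis of $L+\mathcal Da$ and cancels the last one.

Step 2 strictly enlarges $L$, so it occurs only finitely often. Suppose that step 1 then repeats forever. Undoing the subsequent normalizations gives rows
$$a^{(\nu)}=a_{k+1}-\sum_{i\le k}g_i^{(\nu)}a_i$$
of strictly increasing valuation. These valuations lie in the semigroup generated by the finitely many nonnegative shifts in $a_1,\dots,a_{k+1}$. Hence they tend to infinity.

On the other hand, the matrix with rows $a_i$ is invertible over the skew field. Thus there are a matrix $B$ over $\mathcal R$ and $0\ne\tilde q\in\mathcal R$ with $a_iB=\tilde q\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. The $(k+1)$st entry of $a^{(\nu)}B$ is always $\tilde q$, although its valuation must tend to infinity. This contradiction proves termination. □

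We call
$$P_0(t,\partial)\,y=0 \tag{2.4}$$
a *secondary limiting equation*. Any $W$ as in Proposition 2.2(ii) may be used.

Call a function *moderate* if it is holomorphic in a half-strip about the positive real axis and is $O(\rho(\operatorname{Re}t)^N)$ there for some $N$. Derivatives of moderate functions are moderate.

**Lemma 2.3.** *There are a diagonal matrix $Q=\operatorname{diag}(Q_1,\dots,Q_{n_0})$, $n_0\ge0$, a moderate matrix function $E$, and matrix differential operators $Z,K,J$ with moderate coefficients, such that, for sufficiently smooth functions and large $t$,*
$$P_0x=f,\quad u=Zx\qquad\Longleftrightarrow\qquad \dot u=Q'u+Kf,\quad x=Eu+Jf. \tag{2.5}$$
*Each $Q_j$ is a polynomial without constant term in a root of $\rho$.*

*Proof.* A matrix over a left and right principal ideal domain is equivalent to a diagonal matrix [20, Chapter 3]. Thus $W_1P_0W_2=\operatorname{diag}(p_i)$, with $W_1,W_2\in GL_n(\mathcal D)$ and all $p_i\ne0$.

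Collect in a vector $z$ the derivatives of $(W_2^{-1}x)_i$ of orders less than $\operatorname{ord}p_i$. The components with $\operatorname{ord}p_i=0$ are determined by $f$. The equation $P_0x=f$ is then equivalent to
$$\dot z=Bz+K_0f,\qquad x=E_0z+Jf,$$
with $B,E_0$ over $\mathcal K$ and $K_0,J$ over $\mathcal D$.

With a root of $\rho$ as independent variable, $\dot z=Bz$ is meromorphic at infinity. The Hukuhara–Turrittin theorem [21, §19] gives a fundamental matrix $\Phi e^Q$ in a narrow sector about the positive axis. Here $Q$ has the stated form, and $\Phi,\Phi^{-1}$ are holomorphic and of at most polynomial growth in that variable. Put $u=\Phi^{-1}z$. □

From now on $p$ is a common denominator of the exponents in the $A_i$ and in $Q$. Define
$$\psi_j=-\operatorname{Re}Q_j,\qquad Y_j=e^{Q_j}E\mathbf e_j,\qquad \mathcal I=\{j:\psi_j'\to+\infty\},\qquad \Psi=\{\psi_j:j\in\mathcal I\}.$$
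The $Y_j$ form a basis of solutions of (2.4). If $j\notin\mathcal I$, then $\psi_j'$ is bounded above. Each $\psi\in\Psi$ is eventually strictly convex and satisfies
$$\psi'(t)\ge c\rho(t)^{1/p}. \tag{2.6}$$

A nonzero difference $\psi_j-\psi_i$ tends to $\pm\infty$, and its derivative eventually has modulus at least $c/t$. Write $\psi_i\prec\psi_j$ if the limit is $+\infty$.

For $\psi\in\Psi$, let $s_\psi$ be the inverse function of $\psi'$. We have $\rho(s_\psi(\sigma))\le\sigma^C$ and $\rho^{-C}\le\psi''\le\rho^C$ for large arguments. The mean value theorem therefore gives
$$0<s_\psi'(\sigma)\le\sigma^C,\qquad s_\psi(\sigma)-s_{\tilde\psi}(\sigma)\ge\sigma^{-C}\quad\text{if }\psi\prec\tilde\psi, \tag{2.7}$$
for large $\sigma$.

The next result gives the upper bound in alternative (b).

**Proposition 2.4.** *There is $c>0$ such that every small solution satisfies $|x_t|\le e^{-ct\log\rho(t)}$ for large $t$.*

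*Proof.* We first show that, for large $\sigma$, some line $\operatorname{Re}\lambda=-\sigma'$ with $\sigma'\in[\sigma,\sigma+1]$ satisfies
$$|\Delta(\lambda)^{-1}|\le e^{C\sigma}. \tag{2.8}$$
If $\operatorname{Re}\lambda\ge-\sigma-2$ and $|\lambda|\ge Ce^{h\sigma}$, a Neumann series gives $|\Delta(\lambda)^{-1}|\le1$.

The exponential polynomial $D=\det\Delta$ solves a constant-coefficient differential equation of some order $L$. Put $\mathfrak j(\lambda)=\max_{l<L}|D^{(l)}(\lambda)|$. The solution space is translation invariant and has a compact unit sphere. By Hurwitz's theorem, the number of zeros of $D$ in a unit disc is therefore bounded. By the same compactness, after nearby zeros are factored out,
$$|D(\lambda)|\ge c\,\mathfrak j(\lambda)\min\{1,\operatorname{dist}(\lambda,D^{-1}(0))\}^L .$$

We have $\mathfrak j\ge1$ on a fixed vertical line far to the right. Gronwall's inequality on horizontal segments gives $\mathfrak j\ge e^{-C\sigma}$ in the strip $-\sigma-2\le\operatorname{Re}\lambda\le-\sigma+1$. This strip contains $O(e^{h\sigma})$ zeros, so one of the lines in question stays at distance at least $ce^{-h\sigma}$ from all zeros. Cramer's rule proves (2.8).

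For large $s$, put $v(t)=\chi(t-s)x(t)$ and $\|v\|=\|e^{\sigma'(t-s)}v\|_{L^2}$. This norm is finite. Plancherel's theorem, (2.8) and (2.2) give
$$\|v\|\le e^{C\sigma}\big(\rho(s)^{-1/p}\|v\|+|x_s|\big).$$
Take $\sigma=c_1\log\rho(s)$ with $c_1$ small. Then $\|v\|\le\rho(s)^C$, and
$$|x(2s)|\le\int_{2s}^\infty|\dot x|\le C\int_{2s-h}^\infty|x|\le C\rho(s)^Ce^{-\sigma(s-h)} .$$
The assertion follows. □

## 3. Asymptotic behavior of the small solutions

We fix the following data, which depend only on the system.

- The integer $d$ bounds the differential orders of $Z$, $KP_+$ and $JP_+$.
- The operators $q,G$ satisfy $q\,\partial^{d+2}I=GP$. After multiplying on the left by a negative power of $\rho$, we may write $q=\sum S^b\partial^ka_{bk}$, with the coefficients on the right and $a_{bk}\to0$.
- The coefficients of $E,Z,KP_+,JP_+,KWP,JWP,GP$ are $O(\rho^N)$, where $N\ge1$.
- The constant $H$ is large compared with $1$, $h$, $\delta$ and all shifts occurring in $W$, $G$ and these operators.
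- For $t\ge t_*\ge H$, the series involved converge absolutely and the operator identities hold.

We first lift the small solutions of (2.4) to the delay system.

**Lemma 3.1.** *For each $j\in\mathcal I$, system (2.1) has a smooth solution $X_j$ on a half-line such that, for every $l\ge0$,*
$$(X_j-Y_j)^{(l)}(t)=O\big(e^{-\psi_j(t+\delta/4)}\big). \tag{3.1}$$

*Proof.* Put $\psi=\psi_j$ and $\theta=\delta/2$. We claim that one large $s_0$ has the following property. For all $i$ and all $\beta\in\{\theta,2\theta,\dots\}$, the function
$$\psi_i(s)-\psi(s+\beta) \tag{3.2}$$
is nonincreasing from $s_0$ to some $s_{i,\beta}\in[s_0,\infty]$, and nondecreasing afterwards.

This is clear if $\psi_i'\le\psi'$ eventually. Otherwise the derivative has the sign of $b_i(s)-\beta$, where $b_i(s)=s_\psi(\psi_i'(s))-s\ge0$. In scale (A), $b_i$ is algebraic. In scale (E), $e^{b_i}$ is algebraic in $e^s$. So $b_i$ is eventually monotone. If it is nondecreasing, the claim follows. If it is nonincreasing, it converges and eventually crosses no multiple of $\theta$, and the claim follows again.

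Choose $L>N$ so large that $|Q'|\le\rho(s)^L$ in a disc of fixed radius about each large real $s$. Let $\Omega_\nu(s)$ be the open disc with center $s$ and radius $\rho(s+\nu H)^{-L}$. Starting with $x_0=Y_j$, we construct holomorphic functions on $\bigcup_{s\ge s_0}\Omega_\nu(s)$ satisfying
$$P_0x_{\nu+1}=-P_+x_\nu,\qquad |x_\nu|\le\rho(s)^Le^{-\psi(s+\nu\theta)}\ \text{ on }\Omega_\nu(s). \tag{3.3}$$
Within this proof, the subscript on $x$ is an iteration index. The bound holds for $\nu=0$ if $s_0$ is large.

Given $x_\nu$, put $f=-P_+x_\nu$ and $\beta=(\nu+1)\theta$. For $\delta\le b\le H-1$, the disc $\Omega_{\nu+1}(s)+b$ lies inside $\Omega_\nu(s+b)$, with a margin of at least $\rho(s+(\nu+1)H)^{-L-1}$. Cauchy's estimates give, on $\Omega_{\nu+1}(s)$,
$$|Kf|+|Jf|\le C\rho(s+(\nu+1)H)^Ce^{-\psi(s+\beta+\theta)}\le s^{-2}e^{-\psi(s+\beta)} .$$
The last inequality holds for all $\nu$ once $s_0$ is large. Indeed, $s+(\nu+1)H\le(H/\theta)(s+\beta)$, whereas $\psi(s+\beta+\theta)-\psi(s+\beta)\ge c\rho(s+\beta)^{1/p}$ by (2.6).

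Define
$$u_i(\zeta)=\int_{s_{i,\beta}}^\zeta e^{Q_i(\zeta)-Q_i(\omega)}(Kf)_i(\omega)\,d\omega .$$
The monotonicity of (3.2) gives $|u_i(s)|\le e^{-\psi(s+\beta)}$ for real $s\ge s_0$. Integration along radii extends this bound to $\Omega_{\nu+1}(s)$, up to an absolute constant. By (2.5), $x_{\nu+1}=Eu+Jf$ satisfies (3.3).

By (3.3), (2.6) and Cauchy's estimates, $X_j=\sum_\nu x_\nu$ converges on the real half-line with all its derivatives and satisfies (3.1). Finally, $WPX_j=0$, and $W$ is invertible over $\mathcal R$. Hence $PX_j=0$ for large $t$. □

The main task is to show that the $X_j$ account for all sufficiently fast decay. The operator $P_+$ gains from its positive shifts, but it may have higher differential order than $P_0$. We therefore need a bound on the frequencies that carry a solution.

Let $w\not\equiv0$ be continuous, small, and zero on $(-\infty,t_*]$. Put
$$\hat w(\lambda)=\int e^{\lambda s}w(s)\,ds,\qquad M(\sigma)=\max_{\operatorname{Re}\lambda=\sigma}|\hat w(\lambda)| .$$
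By the three-lines theorem, $\log M$ is convex. Its right derivative $\tau(\sigma)$ is nondecreasing and lies between $t_*$ and $\sup\operatorname{supp}w$.

Given $R\ge4$ and $0<\varepsilon\le1/4$, call $\sigma$ *$\varepsilon$-regular* if
$$|\tau(\sigma')-\tau(\sigma)|\le\varepsilon\,\ell(\tau(\sigma))\qquad\text{for }|\sigma'-\sigma|\le2R .$$
At such a point we write $t=\tau(\sigma)$ and $\ell=\ell(t)$. Then
$$M(\sigma+\xi)\le M(\sigma)e^{t\xi+\varepsilon\ell|\xi|}\qquad(|\xi|\le2R). \tag{3.4}$$

**Lemma 3.2.** *There is $N_1$ such that, for every sufficiently large $R$, some $\varepsilon_0>0$ has the following property. Let $w$ be as above, with continuous small derivatives up to the order of $q$. Suppose that $\sigma$ is $\varepsilon_0$-regular, that $\sigma,t\ge1/\varepsilon_0$, and that*
$$\int e^{(\sigma+2)s}|qw(s)|\,ds\le e^{-H\sigma}M(\sigma-R). \tag{3.5}$$
*Then every point $\lambda$ at which $M(\sigma)$ is attained satisfies $|\lambda|\le\rho(t)^{N_1}$. The constants are independent of $w$.*

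*Proof.* Each nonzero $a_{bk}$ is asymptotic to a multiple of $\rho^{-\alpha}$ with $\alpha>0$. Let $\alpha_0$ be the largest of these exponents. Take $N_1=\alpha_0+1$ and $R\ge\alpha_0+4$.

If the assertion fails, there is a sequence of counterexamples with regularity parameter $\varepsilon\to0$ and $\sigma,t\to\infty$. All limits below refer to this sequence. Keeping $M$ unchanged, replace $w$ by a component with $|\hat w(\lambda)|=M(\sigma)$, and set
$$F(z)=e^{-tz}\hat w(\lambda+z)/\hat w(\lambda),\qquad \omega=\ell^{-1}\log|F| .$$
The function $\omega$ is subharmonic, $\omega(0)=0$, and $\omega\le2R\varepsilon$ on $|z|\le2R$. The mean value inequality shows that $\omega\to0$ in $L^1$ of this disc.

Fix $z_0$ with $|z_0|\le1$. There are points $z'\to z_0$ with $\omega(z')\to0$. Put $\vartheta=(2R\varepsilon+|\omega(z')|)^{1/2}$, and let $z$ maximize $\omega(\cdot)-\vartheta|\cdot-z'|$ on the closed disc. Then $|z-z'|\le\vartheta$, so $z\to z_0$. Moreover,
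$$|F(z)|\ge e^{-\vartheta^2\ell},\qquad |F(z+\zeta)|\le|F(z)|e^{\vartheta\ell|\zeta|}\quad(|\zeta|\le R+1). \tag{3.6}$$
Montel's theorem and the maximum principle imply
$$F(z+\zeta/\ell)/F(z)\to1, \tag{3.7}$$
locally uniformly in $\mathbf C$ in scale (A), and in $|\zeta|<R+1$ in scale (E).

Let $a=\sum c_\alpha\rho^{-\alpha}$ be a nonzero coefficient of $q$. Write $a(s)=\int_0^\infty e^{-\xi s}\,d\beta(\xi)$, where
$$d\beta=\sum_\alpha c_\alpha\frac{\xi^{\alpha-1}}{\Gamma(\alpha)}\,d\xi$$
in scale (A), and $\beta$ has mass $c_\alpha$ at $\alpha$ in scale (E). In both cases $\int e^{-t_*\xi}\,d|\beta|<\infty$. Fubini's theorem gives
$$\frac{\widehat{aw}(\lambda+z)}{\hat w(\lambda+z)}=\int_0^\infty\frac{F(z-\xi)}{F(z)}e^{-t\xi}\,d\beta(\xi).$$

The part with $\xi\le R$ equals $a(t)(1+o(1))$. In scale (E), it is a finite sum containing the leading term, and (3.7) applies. In scale (A), substitute $\xi=\zeta/t$ and use (3.7), with domination supplied by (3.6).

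For $\xi>R$, the inequality $\tau\ge t_*$ gives
$$|\hat w(\lambda+z-\xi)|\le M(\sigma+\operatorname{Re}z-R)e^{-t_*(\xi-R)} .$$
By (3.4) and (3.6), this part of the integral is $O(e^{-Rt+o(t)})=o(a(t))$. Consequently,
$$\frac{\widehat{qw}(\lambda+z)}{\hat w(\lambda+z)}=\sum_{b,k}e^{-b(\lambda+z)}(-\lambda-z)^ka_{bk}(t)(1+o(1)). \tag{3.8}$$

Let $\Theta=\max_{b,k}|e^{-b\lambda}\lambda^ka_{bk}(t)|$, so that $\Theta\ge ce^{-H\sigma-\alpha_0t}$. By (3.4)–(3.6), the left side of (3.8) has modulus at most $e^{-H\sigma-(R-3)t}=o(\Theta)$.

Pass to a subsequence, independent of $z_0$, along which $e^{-b\lambda}(-\lambda)^ka_{bk}(t)/\Theta\to c_{bk}$. These limits are not all zero, and (3.8) yields
$$\sum_be^{-bz_0}\sum_kc_{bk}=0\qquad(|z_0|\le1).$$
Distinct exponentials are linearly independent, so each inner sum vanishes. Hence $c_{bk}$ and $c_{bk'}$ are both nonzero for some $b$ and some $k>k'$. It follows that
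$$|\lambda|^{k-k'}\le C|a_{bk'}(t)/a_{bk}(t)|\le C\rho(t)^{\alpha_0},$$
contrary to $|\lambda|>\rho(t)^{N_1}$. □

Now let $x$ be a small solution that is not eventually zero and satisfies
$$\liminf_{t\to\infty}\frac{\log|x_t|}{t\log\rho(t)}<-\kappa. \tag{3.9}$$
The constant $\kappa>0$ will be chosen in Lemma 3.4. By (2.2), there is a sequence $T\to\infty$ such that $x$ and the finitely many derivatives used below are bounded by $e^{-\kappa T\log\rho(T)}$ on $[T-H,T+H]$.

Fix a large $t_1$. For $T$ in this sequence, define
$$v(s)=\chi(s-t_1)(1-\chi(s-T))x(s),\qquad w=v^{(d+2)},\qquad \sigma_T=\tfrac12\kappa\log\rho(T).$$
We also allow $T=\infty$, meaning that the second cutoff is absent and $\sigma_T=\infty$. From now on $M$ and $\tau$ refer to this $w$. Fourier inversion gives
$$|v^{(l)}(s)|\le e^{-\sigma s}M(\sigma)\qquad(l\le d,\ \sigma\ge1). \tag{3.10}$$
The solution is nonzero at arbitrarily large times, and $M(0)$ is bounded uniformly in $T$. Thus (3.10) and convexity imply that, for each $b$,
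$$M(\sigma)\ge e^{b\sigma},\qquad\tau(\sigma)\ge b\qquad\text{for all sufficiently large }\sigma\text{ and }T. \tag{3.11}$$

The functions $qw=GPv$, $KWPv$ and $JWPv$ are supported within distance $H$ of $t_1$ or $T$. For large $T$ and $1\le\sigma\le\sigma_T$, our choice of $T$ gives
$$e^{(\sigma+2)s}\big(|qw|+|KWPv|+|JWPv|\big)(s)\le Ce^{\sigma(t_1+H)}. \tag{3.12}$$
By (3.11), condition (3.5) therefore holds when $\sigma\le\sigma_T$ and $T$ are large.

Put $f=P_0v=WPv-P_+v$ and $u=Zv$, and define
$$U(\sigma)=\max_se^{\sigma s}|u(s)|,\qquad V(\sigma)=\max_se^{\sigma s}\big(|Kf(s)|+|Jf(s)|\big).$$
If $n_0=0$, set $U=0$. Suppose that $U(\sigma)>0$ is attained at $s$ by the component $u_j$. The derivative of $\log|e^{\sigma s}u_j(s)|$ vanishes there, so (2.5) gives
$$|\sigma-\psi_j'(s)|\le V(\sigma)/U(\sigma). \tag{3.13}$$

**Lemma 3.3.** *There are $R,\varepsilon_0,\eta,C_1>0$, depending only on the system, with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\sigma$ and $T$ be sufficiently large, depending on $x,\kappa,\varepsilon$. Suppose that $\sigma\le\sigma_T$ is $\varepsilon$-regular and that $t=\tau(\sigma)$ satisfies $\log\rho(t)\le\eta\sigma$. Then:*

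*(i) $\log\rho(t)\le C_1\log\sigma$;*

*(ii) $M(\sigma)\le\sigma^{C_1}U(\sigma)$ and $V(\sigma)\le\sigma^{C_1}e^{-\delta\sigma}M(\sigma)$;*

*(iii) in scale (A), $|t-s_\psi(\sigma)|\le3\varepsilon t$ for some $\psi\in\Psi$.*

*Proof.* We omit the argument $\sigma$ in $M,U,V$. By (3.11), $t$ may be assumed large. Put $\gamma(s)=\max(0,|s-t|-\varepsilon\ell)$. Applying (3.10) at $\sigma$ and $\sigma\pm R$, and using (3.4), gives
$$e^{\sigma s}|v^{(l)}(s)|\le Me^{-R\gamma(s)}\qquad(l\le d). \tag{3.14}$$
In both scales, $\rho(s)\le3\rho(t)e^{\gamma(s)}$. Take $R\ge2N$. Since all shifts in $P_+$ are at least $\delta$, (3.11), (3.12) and (3.14) imply
$$e^{\sigma s}|u(s)|\le C\rho(t)^NMe^{-R\gamma(s)/2},\qquad V\le C\rho(t)^Ne^{-\delta\sigma}M. \tag{3.15}$$

Take $\varepsilon_0$ from Lemma 3.2 and put $N_2=(d+2)N_1$. Since $\hat w=(-\lambda)^{d+2}\hat v$, that lemma gives
$$M\le\rho(t)^{N_2}\int e^{\sigma s}|v(s)|\,ds .$$
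By (3.14), the range $s>(N_2+3)t$ contributes at most $e^{-t}M$ to the right side. On the remaining range use $v=Eu+Jf$ and the bound on $V$. We obtain
$$M\le\rho(t)^{N_3}\big(U+e^{-\delta\sigma}M\big),$$
where $N_3$ is independent of $R$.

We may therefore require $R\ge8(N+N_3+1)$, and we set $\eta=\delta/(2N+2N_3)$. Then
$$M\le2\rho(t)^{N_3}U,\qquad V\le U. \tag{3.16}$$
At a point $s$ where $U$ is attained, (3.15) and (3.16) force $\gamma(s)\le\frac14\log\rho(t)$. Hence $s\ge t/2$, and in scale (A) we also have $|s-t|\le2\varepsilon t$.

By (3.13), $|\sigma-\psi_j'(s)|\le1$ for some $j$. For large $\sigma$, this index belongs to $\mathcal I$. Now (2.6) gives (i), and (3.15)–(3.16) give (ii). In scale (A), $s_{\psi_j}$ is asymptotic to a multiple of a positive power. Thus $s=s_{\psi_j}(\sigma)(1+o(1))$, which gives (iii). □

**Lemma 3.4.** *There is $\kappa>0$, depending only on the system, with the following property. If a small solution satisfies (3.9) and is not eventually zero, then, for some $\psi\in\Psi$,*
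$$0<\limsup_{s\to\infty}e^{\psi(s)}|Zx(s)|<\infty,\qquad \int^\infty e^{\psi(s)}|KP_0x(s)|\,ds<\infty. \tag{3.17}$$

*Proof. Step 1: the growth of $\tau$.* Suppose that $\log\rho(\tau(\sigma))\le\Lambda$, where $\Lambda\ge1$. Then the interval of length $16R\Lambda/\varepsilon$ ending at $\sigma$ contains an $\varepsilon$-regular point. Indeed, it contains at least $2\Lambda/\varepsilon$ consecutive intervals of length $4R$. On one of them the nonnegative monotone function $\log\rho(\tau)$ increases by at most $\varepsilon/2$. The midpoint of that interval is $\varepsilon$-regular.

Set
$$\eta_1=\min\{\eta/2,\ \varepsilon_0/(32R)\},\qquad\kappa=4/\eta_1 .$$
Let $T$ be large and finite. If $\sigma\le\sigma_T$ is large and
$$\log\rho(\tau(\sigma))\le\eta_1\sigma, \tag{3.18}$$
then $[\sigma/2,\sigma]$ contains an $\varepsilon_0$-regular point to which Lemma 3.3 applies. Therefore
$$\log\rho(\tau(\sigma/2))\le C_1\log\sigma\le\eta_1\sigma/2 .$$
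So (3.18) passes from $\sigma$ to $\sigma/2$. It holds at $\sigma_T$, because $\tau\le T+1$. Repeated halving gives
$$\log\rho(\tau(\sigma))\le C_1\log(4\sigma)\qquad(\sigma_0\le\sigma\le\sigma_T/2),$$
with $\sigma_0$ independent of $T$.

As $T\to\infty$, the functions $M$ converge pointwise to the one for $T=\infty$. Since $\tau(\sigma)\le\log M(\sigma+1)-\log M(\sigma)\le\tau(\sigma+1)$, we obtain
$$\log\rho(\tau(\sigma))=O(\log\sigma)\qquad\text{for }T=\infty. \tag{3.19}$$
From now on $T=\infty$. For each fixed $\varepsilon\le\varepsilon_0$, every large $\sigma$ has $\varepsilon$-regular points on both sides within distance $O(\log\sigma)$. Lemma 3.3 applies at all large regular points.

*Step 2: an estimate for all large $\sigma$.* We show that
$$V(\sigma)\le e^{-\delta\sigma/2}U(\sigma). \tag{3.20}$$

In scale (E), take $\varepsilon_0$-regular points $\sigma_-\le\sigma\le\sigma_+$ within distance $O(\log\sigma)$. By (3.19), $M(\sigma_+)\le e^{O(\log^2\sigma)}M(\sigma_-)$. Since $U$ and $V$ are nondecreasing, Lemma 3.3(ii) gives
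$$V(\sigma)\le V(\sigma_+)\le e^{-\delta\sigma+O(\log^2\sigma)}U(\sigma_-)\le e^{-\delta\sigma/2}U(\sigma).$$

In scale (A), the finitely many ratios $s_\psi/s_{\tilde\psi}$ have limits in $[0,\infty]$. Choose $\varepsilon$ so small that $\Lambda_\varepsilon=(1+3\varepsilon)/(1-3\varepsilon)$ is less than $1+\varepsilon_0$ and less than every such limit exceeding $1$. Take $\varepsilon$-regular points $\sigma_\nu\uparrow\infty$ with $\sigma_{\nu+1}/\sigma_\nu\to1$.

Lemma 3.3(iii) assigns a function $s_\psi$ to each $\sigma_\nu$. Because $\tau$ is nondecreasing, for large $\nu$ the function assigned to $\sigma_{\nu+1}$ cannot have limiting ratio less than $1$ to its predecessor. Hence, from some index on, all the assigned functions are asymptotically equivalent. It follows that
$$\limsup_{\sigma\to\infty}\frac{\tau(\sigma+2R)}{\tau(\sigma-2R)}\le\Lambda_\varepsilon<1+\varepsilon_0 .$$
Thus every large $\sigma$ is $\varepsilon_0$-regular, and Lemma 3.3(ii) gives (3.20).

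*Step 3: identification of the rate.* Choose a point $s(\sigma)$ where $U(\sigma)$ is attained. It is a subgradient of the convex function $\log U$. Thus $s(\sigma)$ is nondecreasing, and $\log U$ is a primitive of it.

By (3.13), (3.20) and (2.7), for each large $\sigma$ there is $\psi_\sigma\in\Psi$ with
$$|s(\sigma)-s_{\psi_\sigma}(\sigma)|\le e^{-\delta\sigma/3}.$$
If $\sigma<\sigma'\le\sigma+e^{-\delta\sigma/3}$ and $\psi_\sigma\prec\psi_{\sigma'}$, then (2.7) gives $s(\sigma')<s(\sigma)$, which is impossible. So $\psi_\sigma$ is monotone in the finite ordered set $\Psi$, and it is eventually equal to one $\psi$. Integration gives
$$\log U(\sigma)=\psi^*(\sigma)+O(1),\qquad \psi^*(\sigma)=\max_{s\ge t_1}\{\sigma s-\psi(s)\}. \tag{3.21}$$

Taking $\sigma=\psi'(s)$ in (3.20) and (3.21), we find
$$|u(s)|\le Ce^{-\psi(s)},\qquad |Kf(s)|\le Ce^{-\psi(s)-\delta\psi'(s)/2}.$$
The function $e^{-\delta\psi'/2}$ is integrable by (2.6). Finally, $u=o(e^{-\psi})$ would give $U=o(e^{\psi^*})$, since $\psi^*$ grows faster than linearly. This contradicts (3.21). As $v=x$ for large $s$, (3.17) follows. □

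We can now prove the asymptotic comparison between (2.1) and (2.4).

**Theorem 3.5.** *Assume H.1–H.2, and take $\kappa$ from Lemma 3.4. The following properties hold.*

*(i) The functions $Y_j$, $j\in\mathcal I$, form a basis of the small solutions of (2.4).*

*(ii) A small solution $x$ of (2.1) satisfies (3.9), with $\log0=-\infty$, if and only if $x=\sum_{j\in\mathcal I}c_jX_j$ for large $t$. The constants $c_j$ are unique.*

*(iii) If these constants are not all zero, let $\psi$ be the $\prec$-least $\psi_j$ with $c_j\ne0$. Then*
$$x(t)=\sum_{j\in\mathcal I}c_jY_j(t)+O\big(e^{-\psi(t+\delta/4)}\big),\qquad \log|x_t|=-\psi(t-h)+O(\log\rho(t)).$$

*Proof.* First consider a nontrivial combination $x=\sum c_jX_j$, with $\psi$ as in (iii). By (3.1),
$$Zx=\sum c_je^{Q_j}\mathbf e_j+o(e^{-\psi}),$$
so $|Zx|\ge ce^{-\psi}$ for large $t$. In particular, the germs $X_j$ are independent. Each derivative of $x$ is bounded by $e^{-\psi}$ times a power of $\rho$.

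Apply the interpolation inequality
$$\max_{l\le d}|x^{(l)}(t)|\le C\Big(r^{-d}\max_{[t,t+r]}|x|+r\max_{[t,t+r]}|x^{(d+1)}|\Big),\qquad 0<r\le1,$$
with $r=\rho(t)^{-L}$ and $L$ large. The left side is at least $c\rho(t)^{-N}e^{-\psi(t)}$, and the last term is negligible in comparison. Hence
$$\max_{[t,t+r]}|x|\ge\rho(t)^{-C}e^{-\psi(t)} .$$
Together with the upper bound and (3.1), this proves both formulas in (iii) for such combinations. By (2.6), they satisfy (3.9).

The same lower bound applies to any nontrivial combination of $Y_1,\dots,Y_{n_0}$. Such a combination is small exactly when its least $\psi_j$ belongs to $\Psi$. This proves (i).

Conversely, let $x$ be small, satisfy (3.9), and not be eventually zero. Take $\psi$ from Lemma 3.4. The components of $u=Zx$ satisfy
$$\dot u_j=Q_j'u_j+g_j,\qquad u_j=O(e^{-\psi}),\qquad e^\psi g_j\in L^1 .$$
As in the proof of Levinson's theorem, there are three cases.

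- If $\psi_j=\psi$, then $e^{-Q_j}u_j$ converges to a constant $c_j$.
- If $\psi\prec\psi_j$, variation of constants from a fixed large time, with dominated convergence, gives $u_j=o(e^{-\psi})$.
- If $\psi_j\prec\psi$, then $e^{-Q_j}u_j\to0$. Integration from infinity gives $e^{\psi(s)}|u_j(s)|\le\int_s^\infty e^\psi|g_j|\to0$.

Therefore $\tilde x=x-\sum_{\psi_j=\psi}c_jX_j$ satisfies $Z\tilde x=o(e^{-\psi})$. It is again a small solution satisfying (3.9). Either it is eventually zero, or Lemma 3.4 assigns to it some $\tilde\psi$ with $\psi\prec\tilde\psi$. Since $\Psi$ is finite, repeated subtraction ends with the zero germ. This proves (ii) and (iii). □

*Proof of Theorem 2.1.* Pituk's theorem [2] concerns solutions of $\dot x=Lx_t+f(t,x_t)$, where $L$ is a bounded linear functional, $|f(t,x_t)|\le\gamma(t)|x_t|$, and $\gamma$ is continuous with $\int_t^{t+1}\gamma\to0$. It states that each such solution satisfies (a) or is small. Its hypotheses hold here with $\gamma=C\rho^{-1/p}$.

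A small solution that does not satisfy (3.9) is of type (b), by Proposition 2.4. One that satisfies (3.9) is of type (c) or is eventually zero, by Theorem 3.5.

It remains to bound the extinction time. For $t\ge\max(t_0,t_*)+C$, the solution is smooth enough for (2.5) to apply to $P_0x=-P_+x$. Within this range, if $x=0$ on $[b,\infty)$, then $P_0x=0$ on $[b-\delta,\infty)$. There $\dot u=Q'u$ and $x=Eu$, so $x=0$ on the larger interval as well. Iteration gives (d).

The four alternatives are mutually exclusive. Properties (ii) and (iii) follow from Theorem 3.5, with the isomorphism $X_j\mapsto Y_j$. □

**Remark 3.6.** In alternative (b), only the order of $\log|x_t|$ is determined. We do not assert that $\log|x_t|/(t\log\rho(t))$ converges, and we give no general criterion for type (b) to occur.

## 4. Consequences and applications

### *4.1 Systems with point delays*

The first consequence concerns the exponents considered in [1].

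**Corollary 4.1.** *Assume H.1–H.2 in scale (A). For every solution and every real $k\ge1$, the limit $\mu_k(x)$ exists in $[-\infty,\infty)$. Only finitely many pairs $(k,\mu_k(x))$ have $k>1$ and $\mu_k(x)$ finite and nonzero. In each such pair $k$ is rational, and $-\mu_k(x)t^k$ is the leading term of an element of $\Psi$.*

*Proof.* In case (a), $\mu_1$ is finite, and in case (b), $\mu_1=-\infty$. In both cases $\mu_k=0$ for $k>1$. In case (c), the leading term of $\psi$ determines every $\mu_k$. In case (d), all the exponents equal $-\infty$. □

**Corollary 4.2.** *Assume H.1–H.2, and suppose that $\det A_m(t)$ is not the zero germ, although it may tend to zero. Then every solution that is not eventually zero satisfies $|x_t|\ge e^{-Ct\log\rho(t)}$ for large $t$.*

*Proof.* Take $W=S^hI$. Then $P_0=-A_m(t+h)$, so (2.4) has only the zero solution and $\Psi$ is empty. □

**Example 4.3 (type (c)).** Let $\mu>0$. Take $\varphi(t)=\mu t^k$ with rational $k>1$, or $\varphi(t)=\mu e^{kt}$ with rational $k>0$. Regard
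$$\ddot x(t)=x(t-1)+\frac{\dot x(t-1)}{\varphi'(t)}$$
as a system for $(x,\dot x)$. With $W=\operatorname{diag}(1,S^1)$, its secondary equation is
$$\dot y_1=y_2,\qquad y_2=-\varphi'(t+1)y_1 .$$
Thus $y_1$ is a multiple of $e^{-\varphi(t+1)}$. Up to a constant factor, the delay system has exactly one germ of type (c), and
$$\log|(x,\dot x)_t|=-\varphi(t)+O(\log\rho(t)).$$
So every leading term allowed in (c) occurs in dimension two with one delay. All these systems have the same limiting equation, $\ddot x(t)=x(t-1)$.

**Example 4.4 (type (b)).** Dickman's function is of type (b) in scale (A). In scale (E), a contour integral of the kind used in [9],
$$x(t)=\int_{\operatorname{Re}\lambda=1}\frac{e^{\lambda(\lambda-1)/2-\lambda t}}{\Gamma(\lambda+1)}\,d\lambda,$$
defines a nonzero entire function. Shifting the contour shows that $\dot x(t)=-e^{-t}x(t-1)$ and that $x$ is small. By Corollary 4.2 and Proposition 2.4, it is of type (b).

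**Example 4.5 (asymptotic series do not suffice).** Put $\varphi(t)=t^3(2+\sin\log t)$, so that $\varphi'(t)\ge2t^2$. Then $x=e^{-\varphi}$ solves
$$\dot x(t)=a(t)x(t-1),\qquad a(t)=-\varphi'(t)e^{\varphi(t-1)-\varphi(t)} .$$
The coefficient is real analytic for $t>1$ and is small together with all its derivatives. It therefore has the asymptotic expansion zero in both scales. Nevertheless, $\mu_3(x)$ does not exist and none of (a)–(d) holds. The convergent expansions in H.1 cannot be replaced by asymptotic ones.

### *4.2 Systems with distributed and Volterra-type delays*

Add to the right side of (2.1) finitely many terms of the forms
$$B(t)\int_0^r\xi^le^{b\xi}x(t-\xi)\,d\xi,\qquad B(t)\int_0^t\xi^le^{b\xi}x(t-\xi-r)\,d\xi. \tag{4.1}$$
Here $b\in\mathbf C$, $l\ge0$ is an integer, $0\le r\le h$, and each $B$ satisfies H.1 in the same scale as the $A_i$. Solutions are now continuous on $[-h,\infty)$ and satisfy the equation for large $t$.

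**Corollary 4.6.** *For such a system there are constants $c,C$ and a finite set $\Psi$ of the form in Theorem 2.1 with the following property. Every small solution is eventually zero, or satisfies (b) or (c) with $|x_t|$ replaced by $\sup_{s\ge t-h}|x(s)|$. The germs of type (c), together with zero, form a finite-dimensional space.*

*Proof.* For a small solution $x$, introduce the small functions
$$w_{b,l}(t)=\int_t^\infty(t-s)^le^{b(t-s)}x(s)\,ds .$$
They satisfy $\dot w_{b,0}=bw_{b,0}-x$, and $\dot w_{b,l}=bw_{b,l}+lw_{b,l-1}$ for $l\ge1$.

The first integral in (4.1) is a constant linear combination of these functions at $t$ and $t-r$. The second equals an exponential polynomial $\pi(t)$ minus $w_{b,l}(t-r)$. The equation therefore shows that the sum of the terms $B(t)\pi(t)$ is small.

A component of that sum which is not the zero germ has the form $t^\alpha e^{\beta t}(\Pi(t)+o(1))$, where $\alpha,\beta$ are real and $\Pi$ is a nonzero trigonometric polynomial. Such a function is not small, so the sum vanishes. Hence $X=(x,(w_{b,l}))$ is a small solution of a fixed system of the form (2.1). The map $x\mapsto X$ is linear and injective on germs.

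It remains to check that $x$ has the same type as $X$. The upper bounds are immediate. Put $\bar x(t)=\sup_{s\ge t}|x(s)|$. The definition of $w_{b,l}$ gives
$$|X_{t+h}|\le C\bar x(t)^{1/2}\Big(\bar x(t)^{1/2}+\int_t^\infty e^{C(s-t)}|x(s)|^{1/2}\,ds\Big).$$
The bracket is bounded in case (b), and it is $O(\rho(t)^Ce^{-\psi(t)/2})$ in case (c). The lower bounds for $X$ thus give the required lower bounds for $\bar x$. Theorem 2.1 completes the proof. □
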